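# A Short Proof of a Corrected Regret Bound for Auction-Based Combinatorial Multi-Armed Bandits

Claude

*Autonomous unpublished manuscript*

***Abstract*—In an auction-based combinatorial multi-armed bandit, a player with budget $B$ repeatedly buys pulls from $K$ out of $N$ arms with unknown mean rewards. Gao et al. proposed the AUCB mechanism for this problem and stated an $O(NK^3\ln(B+NK^2\ln(NK^2)))$ regret bound. That theorem is false as printed. Its benchmark pays only the bids, and against it the regret can be linear in $B$. The theorem becomes true when the benchmark pays critical prices. We give a short, self-contained proof of this corrected statement, with the algorithm and all explicit constants unchanged. The proof needs no estimate of the stopping round, and it improves the order to $O(NK\ln B)$.**

***Index Terms*—Budgeted bandits, reverse auction, critical payment, upper confidence bound, regret.**

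## I. Introduction

In many bandit applications, such as recruiting workers for crowdsensing, the arms are sellers who must be paid. The player then has to learn their rewards and set their prices at the same time. The AUCB mechanism of Gao, Huang, Xiao, Wu, Sun, and Zhang [1] does both with upper confidence bounds (UCBs). It ranks the arms by UCB per unit of bid, buys from the best $K$, and pays each winner the highest bid with which it would still have won.

The main theorem of [1] bounds the regret of AUCB by an explicit logarithmic function $U(B)$. Its proof involves two prices for the best $K$ arms: the sum of their bids, written $C^*$ there, and the larger sum of their critical payments, written $C^\star$. Regret is defined with the first price, but the last step of [1, Eq. (38)] cancels $B/C^*$ against $B/C^\star$. We show that the printed statement is false, so it has no proof. We prove instead the inequality that immediately precedes this cancellation. It says that the regret against the benchmark paying critical prices is at most $U(B)$.

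This corrected statement is not established in [1] either. Eq. (34) there treats a round that selects the best arms as costing at most $C^\star$, although AUCB computes its prices from optimistic estimates. Our proof accounts for this pricing error.

The paper makes three contributions.

- We prove an $O(NK\ln B)$ bound for the corrected regret by adding up the losses of individual pulls (Theorem 1). This removes the auxiliary counters of [1], its union bound over $2K$ sample sizes, and both of its bounds on the stopping round.
- We check that our bound is at most $U(B)$ for every $B$ and every $1\le K<N$ (Corollary 1).
- We give a three-arm counterexample to the printed statement (Theorem 2).

Section II discusses earlier work. Sections III and IV recall the problem and the algorithm. Section V contains all the proofs, and Section VI concludes.

## II. Related Work

One line of work studies bandits without auctions. Counting the pulls of a suboptimal arm through its confidence radius is the argument of Auer et al. [2]. With multiple plays, one can compare that arm with a single optimal arm that it displaces, as Kveton et al. [3] do for matroids. Lemma 1 below is this standard argument. Converting budget into reward at a fixed rate is also standard in budgeted bandits [4], [5]. The analysis in [1] instead uses counters and two-sided estimates of the stopping round, as in [6].

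Another line studies prices computed from UCBs. The closest work is that of Feng, Liaw, and Zhou [7] on pay-per-click auctions. They observe that the runner-up is rarely sampled, so its UCB stays inflated and moves the price in the auctioneer's favor. Lemma 2 rests on their idea. Their setting has one winner, no budget, and a bonus that uses a known horizon, and we use none of their results. Here the idea is carried out by one pathwise inequality and one integral.

The model of [1] is also treated in the journal article [8], whose full text we have not consulted. Our comments concern only [1].

## III. Model & Problem

### A. Model

There are $N$ arms, a budget $B>0$, and a number of winners $1\le K<N$. The reward vectors $(r_1^t,\dots,r_N^t)\in[0,1]^N$ are i.i.d. over the rounds $t$, and $r_i=\mathbb E[r_i^t]$. Arm $i$ has a fixed bid $b_i\in[c_{min},c_{max}]$, where $c_{min}>0$. As in the regret analysis of [1], bids equal costs.

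Put $\rho_i=r_i/b_i$ and number the arms so that $\rho_1\ge\dots\ge\rho_N$. Arms $1,\dots,K$ are called *optimal*, and arm $s=K+1$ is the *runner-up*. Write
$$\rho=\rho_s,\qquad \Delta=\rho_K-\rho .$$
The gap $\Delta$ equals $\triangle_{min}$ of [1]. We assume $\rho>0$ and $\Delta>0$, since otherwise the constants of [1] are undefined.

### B. Problem Formulation

The optimal arms earn $R^*=\sum_{i\le K}r_i$ per round in expectation. To keep their two prices $C^*$ and $C^\star$ visibly apart, we rename them
$$C_{bid}=\sum_{i\le K}b_i,\qquad C_{crit}=\sum_{i\le K}\frac{r_ib_s}{r_s}=\frac{R^*}{\rho}.$$
Since $\Delta>0$, we have $C_{crit}>C_{bid}$.

***Definition** 1:* [*Regret*] Let $G$ be the total reward that AUCB collects. Define
$$R_{bid}(B)=\frac{BR^*}{C_{bid}}-\mathbb E[G],\qquad R_{crit}(B)=\frac{BR^*}{C_{crit}}-\mathbb E[G]=\rho B-\mathbb E[G].$$

Theorem 1 of [1] asserts that $R_{bid}(B)\le U(B)$. After substituting its constant $\varphi_4=Nc_{max}/C_{crit}$, the bound reads
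$$U(B)=N(\rho c_{max}+\nabla_{max})\Big(\varphi_1\ln\Big(\frac{2B}{C_{bid}}+\varphi_3\Big)+\varphi_2\Big)+R^*. \tag{1}$$
Here $\nabla_{max}$ is the maximum of $R^*-\sum_{i\in\Phi}r_i$ over all $K$-sets $\Phi\ne\{1,\dots,K\}$, and
$$\varphi_1=\frac{4K^2(K+1)}{(c_{min}\Delta)^2},\qquad \varphi_2=1+\frac{K\pi^2}{3},$$
$$\varphi_3=\frac{2Nc_{max}}{Kc_{min}}\Big(\varphi_2-\varphi_1+\varphi_1\ln\frac{2Nc_{max}\varphi_1}{Kc_{min}}\Big).$$
The corrected statement is $R_{crit}(B)\le U(B)$.

## IV. Algorithm Review

### A. Basic Idea

AUCB pays a winner in proportion to its own UCB and in inverse proportion to the best losing score. Optimism about the winner therefore raises the price, while optimism about the runner-up lowers it. The runner-up is pulled only logarithmically often. Thus, after logarithmically many pulls of an optimal arm, the second effect outweighs the first.

### B. Detailed Algorithm

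Let $\Phi^t$ be the set of arms pulled in round $t$. Let $\beta_i(t)$ and $\overline r_i(t)$ be the number of pulls and the empirical mean of arm $i$ after round $t$, and put
$$u_i(t)=\sqrt{\frac{(K+1)\ln t}{\beta_i(t)}},\qquad \widehat r_i(t)=\overline r_i(t)+u_i(t).$$
In round 1, AUCB pulls every arm and pays each $c_{max}$. Round $t+1$ has three steps.

1. The $K$ arms with the largest scores $\widehat r_i(t)/b_i$ win, with ties broken arbitrarily. Let $\theta_t$ be the largest losing score.
2. Winner $i$ is assigned the payment $p_i^{t+1}=\min\{\widehat r_i(t)/\theta_t,\ c_{max}\}$, read as $c_{max}$ if $\theta_t=0$.
3. If these payments total at least the remaining budget, AUCB stops. Otherwise it pulls and pays the winners.

Every payment to arm $i$ lies in $[b_i,c_{max}]$. Let $\tau$ be the number of completed rounds. Steps 1 and 2 do not involve the budget, so for the analysis we let the process continue after round $\tau$. Only the first $\tau$ rounds count toward $G$.

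## V. Performance Analysis

### A. Upper Bound on Regret

Fix any real number $T\ge\max\{2,B/C_{bid}\}$. Let $m_j$ be the number of pulls of arm $j$ in rounds $t\le T$, and put
$$H=(K+1)\ln T,\qquad n_j=\frac{4H}{(b_j\Delta)^2}+3 .$$

Hoeffding's inequality [9] states that the average of $k$ i.i.d. variables in $[0,1]$ exceeds its mean by more than $x>0$ with probability at most $e^{-2kx^2}$. The same holds for deviations below the mean. Apply it to the successive samples of arm $i$ and sum over the $t$ possible values of $\beta_i(t)$. For $t\ge2$, $a>0$, and either sign, this gives
$$\mathbb P\{\pm(\overline r_i(t)-r_i)>a\,u_i(t)\}\le t^{\,1-2a^2(K+1)}. \tag{2}$$

***Lemma** 1:* For every $j>K$, we have $\mathbb E[m_j]\le n_j$.

*Proof:* Consider a round $t+1\le T$ with $t\ge2$. By (2) with $a=1$, outside an event of probability at most $(K+1)t^{-2K-1}$, we have $\widehat r_j(t)\le r_j+2u_j(t)$ and $\widehat r_i(t)\ge r_i$ for all $i\le K$. If $j$ then wins, some $i\le K$ loses, so
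$$\rho+\Delta\le\frac{\widehat r_i(t)}{b_i}\le\frac{\widehat r_j(t)}{b_j}\le\rho+\frac{2u_j(t)}{b_j}.$$
This forces $\beta_j(t)\le4H/(b_j\Delta)^2$. Each pull increases $\beta_j$, so there are at most $4H/(b_j\Delta)^2$ such pulls. Rounds 1 and 2 add at most two pulls. The exceptional events add at most $(K+1)\int_1^\infty t^{-2K-1}dt\le1$ in expectation. ■

The benchmark earns $\rho$ per unit of budget, and we measure each pull against that rate. For $i\in\Phi^t$, define the *charge* and the *loss* of the pull by
$$q_i^t=\begin{cases}p_i^t,& i\le K,\\ c_{max},& i>K,\end{cases}\qquad\quad \ell_i^t=(\rho q_i^t-r_i)^+,$$
where $x^+=\max\{x,0\}$. Set $\ell_i^t=0$ for $i\notin\Phi^t$. A pull of an arm $j>K$ loses exactly $\rho c_{max}-r_j$, because $r_j\le\rho b_j$. The next lemma handles the optimal arms.

***Lemma** 2:* We have
$$\mathbb E\Big[\sum_{t\le T}\sum_{i\le K}\ell_i^t\Big]\le\rho c_{max}\big((K-1)n_s+K(H+2)\big)+10\sqrt{Hn_s}\sum_{i\le K}\frac{r_s}{r_i}.$$

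*Proof:* Let $a=1/\sqrt2$. We bound the loss by $\rho c_{max}$ for three kinds of pulls of optimal arms.

- Pulls in rounds 1 and 2. There are at most $2K$.
- Pulls in later rounds that the runner-up also wins. There are at most $(K-1)m_s$.
- Pulls of $i$ in a round $t+1\ge3$ with $\overline r_i(t)>r_i+au_i(t)$ or $\overline r_s(t)<r_s-au_s(t)$. By (2), their expected number is at most $K\sum_{2\le t\le T}2/t\le KH$.

With Lemma 1, these account for the first term.

Take any other pull of an arm $i\le K$, in round $t+1\le T$. The runner-up loses, so $\theta_t\ge\widehat r_s(t)/b_s$, and
$$\rho p_i^{t+1}-r_i\le r_s\,\frac{r_i+(1+a)u_i(t)}{r_s+(1-a)u_s(t)}-r_i=\frac{(1+a)r_su_i(t)-(1-a)r_iu_s(t)}{r_s+(1-a)u_s(t)}.$$
The denominator is at least $r_s$, and $\beta_s(t)\le m_s$. Taking positive parts and factoring out $\sqrt{(K+1)\ln t}\le\sqrt H$ gives
$$\ell_i^{t+1}\le\sqrt H\left(\frac{1+a}{\sqrt{\beta_i(t)}}-\frac{(1-a)r_i}{r_s\sqrt{m_s}}\right)^{+}.$$
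Different pulls of $i$ have different values of $\beta_i(t)$. Moreover, for $x,y>0$,
$$\sum_{k\ge1}\Big(\frac{x}{\sqrt k}-y\Big)^+\le\int_0^{x^2/y^2}\Big(\frac{x}{\sqrt v}-y\Big)dv=\frac{x^2}{y}.$$
Hence these pulls of $i$ lose at most $\frac{(1+a)^2}{1-a}\cdot\frac{r_s}{r_i}\sqrt{Hm_s}$ in total. Finally, $\frac{(1+a)^2}{1-a}=5+7a<10$, and $\mathbb E[\sqrt{m_s}]\le\sqrt{n_s}$ by Jensen's inequality and Lemma 1. ■

***Theorem** 1:* For every $T\ge\max\{2,B/C_{bid}\}$,
$$R_{crit}(B)\le\sum_{j>K}(\rho c_{max}-r_j)n_j+\rho c_{max}\big((K-1)n_s+K(H+3)\big)+10\sqrt{Hn_s}\sum_{i\le K}\frac{r_s}{r_i}. \tag{3}$$
In particular, $R_{crit}(B)=O(NK\ln(B+2))$, where the implied constant depends only on $c_{min}$, $c_{max}$, and $\Delta$.

*Proof:* Let $\sigma=\min\{\tau,\lfloor T\rfloor\}$. We claim that
$$B\le Kc_{max}+\sum_{t\le\sigma}\sum_{i\in\Phi^t}q_i^t. \tag{4}$$
If $\sigma=\tau$, this holds because charges are at least payments and AUCB leaves at most $Kc_{max}$ unspent. Otherwise $\sigma=\lfloor T\rfloor$. Every round is charged at least $C_{bid}$, since each optimal arm either receives at least its bid or is replaced by an arm charged $c_{max}$. The charges then total at least $(T-1)C_{bid}\ge B-Kc_{max}$, which proves (4).

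The event $\{t\le\sigma,\ i\in\Phi^t\}$ is decided before the rewards of round $t$ are drawn. Therefore $\mathbb E[G]\ge\mathbb E[\sum_{t\le\sigma}\sum_{i\in\Phi^t}r_i]$. Multiplying (4) by $\rho$, taking expectations, and subtracting gives
$$R_{crit}(B)\le K\rho c_{max}+\mathbb E\Big[\sum_{t\le T}\sum_{i=1}^N\ell_i^t\Big].$$
Lemmas 1 and 2 now give (3).

For the order of growth, take $T=2+B/C_{bid}$. Then $H$ and all $n_j$ are $O(K\ln(B+2))$, while $\rho c_{max}$ and all $r_s/r_i$ with $i\le K$ are at most $c_{max}/c_{min}$. ■

### B. Explicit Constants

Theorem 1 already improves on the order stated in [1]. Recovering the exact constants takes only arithmetic.

***Corollary** 1:* For every $B>0$, we have $R_{crit}(B)\le U(B)$. Equivalently,
$$R_{bid}(B)\le BR^*\Big(\frac1{C_{bid}}-\frac1{C_{crit}}\Big)+U(B).$$

*Proof:* We repeatedly use $c_{min}\Delta\le c_{min}\rho_K\le r_i\le1$ for $i\le K$. Take $T=2B/C_{bid}+\varphi_3$. The number $y=2Nc_{max}\varphi_1/(Kc_{min})$ is at least $8NK(K+1)\ge32$. Hence $T\ge y(\ln y-1)>e^4$ and $H\ge8$. Put
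$$M=\varphi_1\ln T+\varphi_2,\qquad w=\max_{j>K}(\rho c_{max}-r_j)\ge0,\qquad Q=\frac{H\rho_K}{c_{min}\Delta^2}\ge H.$$
Exchanging arm $K$ for an arm $j>K$ shows that $\nabla_{max}\ge r_K-r_j$. Since $r_KM\ge4K^2Q$ and $N\ge2$, (1) gives
$$U(B)\ge N(w+r_K)M\ge NwM+8K^2Q. \tag{5}$$

On the other hand, $\rho c_{max}\le w+r_s$, and $M$ is at least $K(H+3)$ and every $n_j$. So (3) gives
$$R_{crit}(B)\le NwM+(K-1)r_sn_s+\sum_{i\le K}\Big(r_s(H+3)+\frac{10r_s\sqrt{Hn_s}}{r_i}\Big).$$
Here $r_sn_s\le4Q+3\le8Q$. With $z=\rho/\Delta$, we also have $r_s\sqrt{n_s}\le2z\sqrt H+\sqrt3$. The $i$-th summand is therefore at most
$$\frac H{r_i}\Big(1+\frac3H+10\sqrt{\frac3H}+20z\Big)\le\frac H{r_i}\Big(\frac{15}2+20z\Big)\le\frac{8H(1+z)^2}{r_i}\le8Q.$$
The three steps use, in order, $H\ge8$, $(4z-1)^2\ge0$, and $1+z=\rho_K/\Delta$. Thus $R_{crit}(B)\le NwM+8(2K-1)Q$. Since $2K-1\le K^2$, (5) completes the proof. ■

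### C. Necessity of the Correction

***Theorem** 2:* Let $N=3$, $K=2$, $(b_1,b_2,b_3)=(1,2,3)$, and $[c_{min},c_{max}]=[1,3]$. Let every reward equal 1. Then, for $B\ge9$,
$$R_{bid}(B)\ge\frac{2B}{21}-54\ln B-1 .$$
In particular, Theorem 1 of [1] fails as printed, in both its explicit and its asymptotic form.

*Proof:* Every round costs at least 3 and at most $B$ is spent, so $\tau\le B$. A round that includes arm 3 costs at least 4.

If arms 1 and 2 win round $t+1$, then $\theta_t\le(1+u_2(t))/2$. Arm 1 is thus paid at least $2/(1+u_2(t))$, and arm 2 is paid at least 2. The round costs at least $7/2$ unless $u_2(t)>1/3$, that is, unless $\beta_2(t)<27\ln t$. Each such exception increases $\beta_2$, so at most $27\ln B$ completed rounds are exceptions.

It follows that $\tau\le2B/7+27\ln B$. The claim follows from $G=2\tau+1$ and $BR^*/C_{bid}=2B/3$. ■

## VI. Conclusion

AUCB can have linear regret against a benchmark that pays only the bids. Against the benchmark that pays critical prices, it satisfies the explicit bound of [1], and its regret is in fact $O(NK\ln B)$. The proof counts the suboptimal pulls, uses the count for the runner-up to bound the overpayment, and sums the losses up to a fixed horizon.

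## References

[1] G. Gao, H. Huang, M. Xiao, J. Wu, Y.-E Sun, and S. Zhang, "Auction-based combinatorial multi-armed bandit mechanisms with strategic arms," in *IEEE INFOCOM*, 2021.

[2] P. Auer, N. Cesa-Bianchi, and P. Fischer, "Finite-time analysis of the multiarmed bandit problem," *Machine Learning*, vol. 47, no. 2-3, pp. 235–256, 2002.

[3] B. Kveton, Z. Wen, A. Ashkan, H. Eydgahi, and B. Eriksson, "Matroid bandits: Fast combinatorial optimization with learning," in *UAI*, 2014. arXiv:1403.5045.

[4] A. Badanidiyuru, R. Kleinberg, and A. Slivkins, "Bandits with knapsacks," in *IEEE FOCS*, 2013. arXiv:1305.2545.

[5] Y. Xia, T. Qin, W. Ma, N. Yu, and T.-Y. Liu, "Budgeted multi-armed bandits with multiple plays," in *IJCAI*, 2016.

[6] D. P. Zhou and C. J. Tomlin, "Budget-constrained multi-armed bandits with multiple plays," in *AAAI*, 2018. arXiv:1711.05928.

[7] Z. Feng, C. Liaw, and Z. Zhou, "Improved online learning algorithms for CTR prediction in ad auctions," in *ICML*, 2023. arXiv:2403.00845.

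[8] G. Gao *et al.*, "Combination of auction theory and multi-armed bandits: Model, algorithm, and application," *IEEE Transactions on Mobile Computing*, doi:10.1109/TMC.2022.3197459.

[9] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *Journal of the American Statistical Association*, vol. 58, no. 301, pp. 13–30, 1963.
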